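# How many negative facts refute a hypothesis space?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mukouchi and Arikawa proved that the hypothesis space of length-bounded elementary formal systems (EFSs) with at most $n$ axioms is refutable from complete data. Positive facts alone never refute it. We ask how many negative facts are needed, and how long they must be.

First we show that the smallest refutation consists of exactly $n+1$ positive facts and one negative fact. Then we show that the shortest refutation with at most $k$ negative facts has its length at level $n/k$ of the Ackermann hierarchy, up to $O(1+(\log^* n)/k)$ levels. In particular, refutations of primitive recursive length exist if and only if $\Omega(n)$ negative facts are allowed. Finally we carry the trade-off over to context-sensitive grammars with at most $n$ productions.

## 1. Introduction

A universal law can be overthrown by one counterexample. Mukouchi and Arikawa [15] argued that a machine for scientific discovery has a harder task: it must notice when the facts have overthrown every hypothesis available to it. Their main theorem says that this is possible for the space $\mathcal L_n$ of languages defined by length-bounded EFSs with at most $n$ axioms. The space is infinite, since the axioms may be arbitrarily long.

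Their theorem requires both positive and negative facts, and they showed that very few spaces are refutable from positive facts alone. What lies between these two cases? Can one counterexample overthrow a whole space? If negative facts are scarce, how far must we look for them?

Let $\lambda(n,k)$ be the least $l$ such that $\mathcal L_n$ is refuted by some facts about words of length at most $l$, at most $k$ of the facts being negative. Let $A_j$ be the $j$th function of the Ackermann hierarchy. Our main result is that, for a constant $c$,
$$A_{\lfloor (n-c\log^* n)/k\rfloor-c}(k+1)\;<\;\lambda(n,k)\;\le\;A_{\lfloor n/k\rfloor+c}(k+1),$$
where the lower bound is asserted when its subscript is positive. The upper bound needs only $n+1$ positive facts, while the lower bound holds however many are supplied. In terms of descriptions, $k$ exceptions of length at most $l$ cost about $k\,\alpha(k,l)$ axioms in the worst case, where $\alpha$ is a two-parameter inverse Ackermann function.

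Refutable inference has been developed by Lange and Watson [12], Jain [5], Merkle and Stephan [13], and Jain, Kinber, Wiehagen and Zeugmann [6], mainly by comparing and characterizing criteria of success. For $\mathcal L_n$ itself, Shinohara [17] proved finite elasticity, and Jain and Sharma [7] gave ordinal bounds on mind changes. Finite elasticity implies that one negative fact and sufficiently many positive facts refute $\mathcal L_n$. We know of no earlier estimate of the number or the length of such facts. The number of productions has also been studied as a measure of descriptional complexity, notably for finite languages (see [4]).

Our combinatorial tools come from Ramsey theory. The tree in Section 3 is that of Erdős and Rado [2], and its estimate is of the kind found in [9, 1]. The decomposition in Lemma 6 is essentially the one by which Kojman and Shelah [10] reproved the theorem of Kanamori and McAloon [8] that regressive Ramsey numbers are Ackermannian. What we add is that one level of this hierarchy is worth one axiom for each negative fact, in both directions.

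Section 2 fixes the notation. Section 3 constructs refutations, and Section 4 constructs EFSs that survive short negative facts. Section 5 derives the main result. Section 6 examines which words can serve as the only negative fact, and Section 7 deals with grammars.

## 2. Preliminaries

Fix a finite nonempty alphabet $\Sigma$ and a letter $a\in\Sigma$. Constants may depend on $\Sigma$, and the constant $c$ may change from one statement to the next. We write $\#W$ for the cardinality of $W$, and $(m,l]$ for the set of integers $N$ with $m<N\le l$. Logarithms are binary, and $\log^*$ is the iterated logarithm.

A *term* is a nonempty string of letters and variables. An *atom* is an expression $q(\pi_1,\dots,\pi_r)$, where $q$ is a predicate symbol and the $\pi_i$ are terms. Its length is $|\pi_1|+\dots+|\pi_r|$. An EFS $\Gamma$ is a finite set of clauses $B\leftarrow B_1,\dots,B_r$ with $r\ge0$, called *axioms*. Its least model consists of the variable-free atoms derivable from the axioms by modus ponens and by substituting nonempty words for variables.

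A clause is *length-bounded* if the total length of its body is at most the length of its head, and no variable occurs more often in the body than in the head (cf. [15, Lemma 20]). All EFSs below consist of length-bounded clauses.

Fix a unary predicate symbol $p$, and let $L(\Gamma)$ be the set of $w\in\Sigma^+$ such that $p(w)$ is in the least model. Other predicate symbols may be used freely. Let $\mathcal L_n=\{L(\Gamma)\mid\#\Gamma\le n\}$. Let $\Gamma|m$ be the set of axioms of $\Gamma$ whose heads have length at most $m$, and let $\mathcal L_{n,m}=\{L(\Gamma|m)\mid \#\Gamma\le n\}$.

**Lemma 1.**

(a) *If $\Gamma\subseteq\Gamma'$, then $L(\Gamma)\subseteq L(\Gamma')$.*

(b) (Shinohara [17]) *If $w\in L(\Gamma)$ and $|w|\le m$, then $w\in L(\Gamma|m)$.*

(c) *$\#\mathcal L_{n,m}\le(\#\Sigma+10nm)^{10nm}$ for $n,m\ge1$.*

**Proof.** Part (a) is clear. Part (b) holds because no atom in a derivation tree of $p(w)$ is longer than $w$.

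For (c), an axiom with a head of length at most $m$ has at most $m$ variables and at most $m$ body atoms. It can be written with at most $10m$ symbols, punctuation included. After renaming variables and predicates, $n$ such axioms form a string of length $10nm$, padded with blanks, over a fixed alphabet of size $\#\Sigma+10nm$. $\square$

**Definition.** A *sample* is a pair $(T,F)$ of disjoint finite subsets of $\Sigma^+$, whose members are its *positive* and *negative facts*. Its *length* is the greatest length of a word in $T\cup F$. A language $L$ is *consistent* with it if $T\subseteq L$ and $F\cap L=\emptyset$. An *$n$-refutation* is a sample with which no member of $\mathcal L_n$ is consistent. For $n,k\ge1$, let $\lambda(n,k)$ be the least length of an $n$-refutation with $\#F\le k$.

These are exactly the samples on which a machine can give up. No machine that refutably infers $\mathcal L_n$ refutes it before reading an $n$-refutation, and some such machine refutes it as soon as it has read one [15, Lemma 4, Corollaries 10 and 28].

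For integers $x\ge2$, put
$$A_0(x)=x+1,\qquad A_{j+1}(x)=A_j^{\,x}(x),$$
where a superscript denotes iteration. Thus $A_1(x)=2x$ and $A_2(x)=x2^x$. Each $A_j$ is strictly increasing, and
$$A_j(x)>x,\qquad A_j(x)\ge 2^jx,\qquad A_j(A_j(x))\le A_{j+1}(x).$$
We also use the standard facts that each $A_j$ is primitive recursive, and that each unary primitive recursive function is bounded on $x\ge2$ by some $A_j$.

## 3. Refutations with few facts

For positive integers $s,t,m$, write $s\sim_m t$ if $a^s$ and $a^t$ belong to the same members of $\mathcal L_{m,m}$. By Lemma 1(c), there is an increasing primitive recursive function $\nu$ such that $\sim_m$ has at most $\nu(m)$ classes. Put $\varphi(m)=m\nu(m)+1$, and fix $b$ such that
$$\varphi(x+1)\le A_b(x)\quad\text{for all }x\ge2. \tag{3.1}$$
Since $\varphi(m)>m$, we have $\varphi(m+1)\le A_b(\varphi(m))$ for all $m\ge1$.

**Definition.** A *$j$-chain* is a sequence of positive integers $m_0<m_1<\dots<m_{j+1}$ such that
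$$m_i\sim_{m_{i-1}}m_{j+1}\quad\text{for }1\le i\le j.$$
We call $m_0$ its *start*, $m_{j+1}$ its *end*, and $m_1,\dots,m_j$ its *inner members*.

**Lemma 2.** *For all $j,m\ge1$, there is a $j$-chain with start $m$ whose end $m'$ satisfies $\varphi(m')\le A_{b+j}(\varphi(m))$.*

**Proof.** We build a tree with root $m$ by inserting $m+1,m+2,\dots$ in order. To insert $t$, begin at the root. If the current node $u$ has a child $v$ with $v\sim_u t$, move to $v$. Otherwise make $t$ a new child of $u$.

A node $u$ has at most $\nu(u)$ children, all greater than $u$. Hence there are nodes of every depth. Let $m'$ be the least node of depth $j+1$. The path from the root to $m'$ is a $j$-chain, and all nodes less than $m'$ have depth at most $j$.

*Claim.* Let $0\le r\le j$ and $m\le s<m'$. There is a $t\in(s,m']$ such that $\varphi(t)\le A_{b+r}(\varphi(s))$, and either $t=m'$ or $t$ has depth at most $j-r$.

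*Proof of the claim.* For $r=0$, take $t=s+1$. Assume the claim for some $r<j$, and suppose that it fails for $r+1$ and $s$. Put $B=A_{b+r+1}(\varphi(s))$. Then

(3.2) every $t\in(s,m']$ with $\varphi(t)\le B$ differs from $m'$ and has depth at least $j-r$.

Apply the claim for $r$ repeatedly, starting from $s$. We obtain $s<t_1<\dots<t_{\varphi(s)}$ with $\varphi(t_i)\le A_{b+r}^{\,i}(\varphi(s))\le B$. By (3.2), none of these is $m'$, so each application is legitimate, and each $t_i$ has depth exactly $j-r$.

The parent of $t_i$ is less than $t_i$ and has depth $j-r-1$. By (3.2) again, it is at most $s$. But the nodes up to $s$ have at most $s\nu(s)<\varphi(s)$ children altogether, a contradiction. $\square$

Apply the claim with $r=j$ and $s=m$. Only the root has depth $0$, so $t=m'$. $\square$

**Theorem 3.** *There is a constant $c$ such that, for all $n,k\ge1$, there is an $n$-refutation with $n+1$ positive facts, $k$ negative facts, and length at most $A_{\lfloor n/k\rfloor+c}(k+1)$.*

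**Proof.** Put $j=\lfloor n/k\rfloor+1$, so that $kj\ge n+1$. Use Lemma 2 to obtain $k$ successive $j$-chains, the first starting at $n$ and each later one starting at the end of its predecessor. Choose $n+1$ of their inner members, and let $T$ consist of the words in $a^+$ with these lengths. Let $F$ consist of the words in $a^+$ whose lengths are the $k$ ends.

Suppose that $\#\Gamma\le n$ and $T\subseteq L(\Gamma)$. To each chosen inner member $m_i$, assign the interval $(m_{i-1},m_i]$ of its chain. These $n+1$ intervals are disjoint, so one of them contains the length of no head in $\Gamma$. For this interval, Lemma 1(b) gives
$$a^{m_i}\in L(\Gamma|m_i)=L(\Gamma|m_{i-1}).$$
The last language is in $\mathcal L_{m_{i-1},m_{i-1}}$, because $n\le m_{i-1}$. By the definition of a chain, it also contains $a^{m_{j+1}}\in F$, and hence so does $L(\Gamma)$. Thus $(T,F)$ is an $n$-refutation.

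Its length is at most $A_{b+j}^{\,k}(\varphi(n))$. Since $n\le 2^j(k+1)\le A_{b+j}(k+1)$, (3.1) gives $\varphi(n)\le A_{b+j}^{\,2}(k+1)$. The length is therefore at most
$$A_{b+j}^{\,k+2}(k+1)=A_{b+j}\bigl(A_{b+j+1}(k+1)\bigr)\le A_{b+j+2}(k+1).$$
So $c=b+3$ suffices. $\square$

## 4. EFSs that admit exceptions

The language $\Sigma^+\setminus F$ is consistent with every sample whose negative part is $F$. To bound $\lambda$ from below, we define this language with few axioms.

In the EFSs of this section, $p$ never occurs in a body. After renaming the other predicates apart, a union of such EFSs defines the union of their languages.

We use the following known fact [3]: every language in deterministic logarithmic space is accepted by a deterministic two-way multihead finite automaton.

**Lemma 4.** *Fix $r\ge1$. Let $\rho(v,N)$ be a relation between tuples $v=(v_1,\dots,v_r)$ of nonnegative integers and integers $N>\max v$, decidable in deterministic space $O(\log N)$. There is a constant $c$, depending on $\rho$, such that for every finite set $V$ of tuples the language*
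$$\{w\mid |w|>\max v\text{ and }\rho(v,|w|)\text{ for some }v\in V\}$$
*is defined by at most $\#V+c$ axioms.*

**Proof.** Encode $(v,N)$ by a tape with cells $1,\dots,N-1$ and $r$ tracks. The $i$th track has a $1$ in cell $v_i$ and $0$ elsewhere; if $v_i=0$, it has no $1$. Put endmarkers in cells $0$ and $N$. Some deterministic two-way multihead automaton accepts exactly the encodings of pairs satisfying $\rho$. We may assume that its heads start in cell $0$, and that each step moves exactly one head by one cell.

A configuration $K$ consists of $v$, $N$, a state and the head positions. Its *marks* are $0$, $N$, the $v_i$ and the head positions. List their distinct values as $0=b_0<\dots<b_g=N$. The *type* $\tau$ of $K$ records the state, $g$, and the place in this list of each $v_i$ and each head. There are finitely many types, and the type determines the next move. Represent $K$ by the atom
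$$[K]=q_\tau(a^{b_1-b_0},\dots,a^{b_g-b_{g-1}}).$$

For a step from $K$ to $K'$, cut $a^N$ at the marks of both configurations. Keep the piece between the old and new positions of the moving head as the letter $a$, and replace the other pieces by distinct variables. Grouping the pieces according to the marks of $K$, and then according to those of $K'$, gives a clause
$$q_\tau(\dots)\leftarrow q_{\tau'}(\dots).$$
Its two sides contain the same letters and variables, so it is length-bounded. The number of pieces is bounded, so only finitely many such clauses arise, up to renaming of variables.

Substituting words of $a^+$ for the variables preserves both types and the unit length of the move. Hence every such instance has the form $[K_1]\leftarrow[K_1']$ for a step from $K_1$ to $K_1'$. Take all these clauses, together with $q_\tau(y_1,\dots,y_g)\leftarrow$ for each accepting type $\tau$. By induction on computations and on derivations, $[K]$ is derivable if and only if $K$ leads to acceptance.

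Next add, for each $s\in\Sigma$,
$$p(s)\leftarrow \mathit{len}(a),\qquad p(sy)\leftarrow \mathit{cnt}(a,y),$$
$$\mathit{cnt}(x,sy)\leftarrow \mathit{cnt}(xa,y),\qquad \mathit{cnt}(x,s)\leftarrow \mathit{len}(xa).$$
Then $p(w)$ is derivable if and only if $\mathit{len}(a^{|w|})$ is. So far nothing depends on $V$.

Finally, let $v\in V$ and $m=\max v$. The atom of the initial configuration for $(v,N)$ has the form $q_\tau(w_1,\dots,w_{g-1},a^{N-m})$, where $\tau$ and the $w_i$ do not depend on $N>m$. Add the single axiom
$$\mathit{len}(a^my)\leftarrow q_\tau(w_1,\dots,w_{g-1},y).$$
It is length-bounded because $|w_1\cdots w_{g-1}|=m$. It yields $\mathit{len}(a^N)$ exactly when $N>m$ and $\rho(v,N)$ holds. $\square$

**Definition.** A *basic interval* is an interval $(m,A_i^{\,e}(m)]$ with $m\ge2$, $0\le i\le m$ and $1\le e\le m$.

**Lemma 5.** *There is a constant $c$ such that the words whose lengths lie in a union of $t$ basic intervals form a language defined by at most $t+c$ axioms.*

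**Proof.** By Lemma 4 with $v=(i,e,m)$, it suffices to decide $N\le A_i^{\,e}(m)$ in space $O(\log N)$ when $i,e\le m<N$.

Evaluate $A_i^{\,e}(m)$ recursively, keeping one current value $x$, which starts at $m$ and only increases. Answer yes as soon as it is about to reach or exceed $N$, and no if the evaluation finishes first. The functions $A_0,A_1,A_2$ are applied by their closed forms.

Before applying $A_g$ with $g\ge3$, test whether $2^{2^x}\ge N$. If so, answer yes, since $A_g(x)\ge 2^{2^x}$. Otherwise push a counter for the $x$ applications of $A_{g-1}$.

Each counter on the stack is less than $\log\log N$. The stack holds at most $i$ counters, and if it is nonempty then $i\le m<\log\log N$. So it occupies $O((\log\log N)^2)$ space. The remaining data occupy $O(\log N)$ space. $\square$

**Lemma 6** (cf. [10]). *If $1\le j\le m$ and $2\le m<l\le A_j(m)$, then $(m,l]$ is a union of at most $j$ basic intervals.*

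**Proof.** For $j=1$, we have $l=A_0^{\,l-m}(m)$ and $l-m\le m$. For $j>1$, take the greatest $e\ge 0$ with $m'=A_{j-1}^{\,e}(m)\le l$. Then $e\le m$ and $l<A_{j-1}(m')$. The interval $(m,m']$ is empty or basic. By induction, $(m',l]$ is empty or a union of at most $j-1$ basic intervals. $\square$

It remains to treat the lengths at which exceptions occur. A body has no room for both an input word and an exception of the same length, so we compare them one half at a time.

**Lemma 7.** *There is a constant $c$ such that, for every finite $F\subseteq\Sigma^+$, the language*
$$\{w\notin F\mid |w|\ge3\text{ and }|w|=|w'|\text{ for some }w'\in F\}$$
*is defined by at most $c(\#F+1)$ axioms.*

**Proof.** For all $s,s'\in\Sigma$, take the axioms
$$\mathit{one}(s)\leftarrow,\quad \mathit{eq}(s,s')\leftarrow,\quad \mathit{eq}(sx,s'y)\leftarrow \mathit{eq}(x,y),\quad \mathit{dif}(sx,sy)\leftarrow \mathit{dif}(x,y).$$
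For $s\ne s'$, also take $\mathit{dif}(s,s')\leftarrow$ and $\mathit{dif}(sx,s'y)\leftarrow \mathit{eq}(x,y)$. Then $\mathit{dif}$ holds exactly of distinct words of equal length.

For $h\ge1$, a *block* is a subset of $\Sigma^h$ of the form
$$z\Sigma^g\qquad\text{or}\qquad z(\Sigma^{|u|}\setminus\{u\})\Sigma^g,$$
where $z\in\Sigma^*$, $u\in\Sigma^+$ and $g\ge0$. To the first form assign the term $\pi=zx_1\cdots x_g$ and the body $\beta=\mathit{one}(x_1),\dots,\mathit{one}(x_g)$. To the second assign $\pi=zx_0x_1\cdots x_g$ and the same body with $\mathit{dif}(u,x_0)$ added. In both cases the block is the set of instances of $\pi$ for which $\beta$ holds, and $\beta$ has total length at most $|\pi|+h$.

*Claim.* For $W\subseteq\Sigma^h$, the set $\Sigma^h\setminus W$ is a union of at most $\max(1,2\,\#\Sigma\,\#W)$ blocks.

*Proof of the claim.* For $W=\emptyset$ this is clear. Otherwise consider the compressed prefix tree of $W$. Its nodes are the empty word, the words of $W$, and the longest common prefixes of pairs of these words. There are at most $2\,\#W$ nodes.

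Let $z$ be a node with $|z|<h$, and let $s\in\Sigma$. If no edge leaving $z$ has a label beginning with $s$, take the block $zs\Sigma^g$. If such an edge has the label $su$ with $u$ nonempty, take $zs(\Sigma^{|u|}\setminus\{u\})\Sigma^g$. Here $g$ is chosen to make the length $h$. These blocks avoid $W$. A word outside $W$ lies in the block given by its longest prefix that is a node and by its next letter. $\square$

Now take, for all $s,s'\in\Sigma$,
$$p(sys')\leftarrow \mathit{mid}(s,y,s'),\qquad \mathit{mid}(x,sys',x')\leftarrow \mathit{mid}(xs,y,s'x').$$
These reduce $p(w)$ to precisely the atoms $\mathit{mid}(w_1,\mu,w_2)$ with $w=w_1\mu w_2$ and $|w_1|=|w_2|$.

Let $l\ge3$ be the length of a word of $F$, and write $l=2h+\epsilon$ with $\epsilon\in\{1,2\}$. For each $\mu\in\Sigma^\epsilon$, let $W_\mu$ be the set of $w_1\in\Sigma^h$ such that $w_1\mu w_2\in F$ for some $w_2\in\Sigma^h$. Using the decompositions of the claim, add

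- $\mathit{mid}(\pi,\mu,y_1\cdots y_h)\leftarrow\beta$ for each block of $\Sigma^h\setminus W_\mu$, where the $y_i$ are new variables;
- $\mathit{mid}(w_1,\mu,\pi)\leftarrow\beta$ for each $w_1\in W_\mu$ and each block of $\Sigma^h\setminus\{w_2\mid w_1\mu w_2\in F\}$.

Each head has length greater than $|\pi|+h$, and each variable of $\beta$ occurs once in $\beta$ and once in $\pi$. So these axioms are length-bounded. They contribute exactly $\Sigma^l\setminus F$ to the language. Their number is $O(\#(F\cap\Sigma^l))$, and summing over $l$ completes the proof. $\square$

**Theorem 8.** *There is a constant $c$ with the following property. If $j,k\ge1$ and $F$ consists of at most $k$ words of length at most $A_j(k+1)$, then $\Sigma^+\setminus F$ is defined by at most $kj+c(k+\log^*j)$ axioms.*

**Proof.** Put $M=\max(k+1,j)$, and let $l$ be the maximum of $M$ and the lengths of the words of $F$. Call the latter lengths *exceptional*.

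The axiom $p(x_1\cdots x_{l+1})\leftarrow$ gives all words longer than $l$. The words of length at most $2$ outside $F$ can be listed by a bounded number of axioms. Lemma 7 treats the exceptional lengths greater than $2$ with $O(k)$ axioms. By Lemma 5, it now suffices to write the set of nonexceptional lengths in $(2,l]$ as a union of $kj+O(k+\log^*j)$ basic intervals.

Cut $(2,l]$ at $M$, at the numbers $A_2^{\,i}(2)$ below $M$, and at $|w|-1$ and $|w|$ for each $w\in F$ with $|w|\ge3$. Each resulting interval $(m,m']$ either consists of one exceptional length or contains none. We discard those of the first kind.

(I) There are $O(k+\log^*M)=O(k+\log^*j)$ remaining intervals with $m'\le M$. Each has $m'\le A_2(m)$, so by Lemma 6 it is a union of at most two basic intervals.

(II) Each remaining interval with $m\ge M$ ends at $|w|-1$ for some $w\in F$. So there are at most $k$ of them. Each has $j\le m$ and $m'\le A_j(k+1)\le A_j(m)$, so it is a union of at most $j$ basic intervals. $\square$

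## 5. The length of refutations

We can now state the main result.

**Theorem 9.** *There is a constant $c$ such that, for all $n,k\ge1$:*

(a) *$\lambda(n,k)\le A_{\lfloor n/k\rfloor+c}(k+1)$;*

(b) *$\lambda(n,k)>A_j(k+1)$ for every integer $j$ with $1\le j\le (n-c\log^*n)/k-c$.*

*In (b), every $n$-refutation with at most $k$ negative facts has a negative fact longer than $A_j(k+1)$.*

**Proof.** Part (a) follows from Theorem 3. In (b) we have $j\le n$, and hence $kj+c(k+\log^*j)\le n$. If $\#F\le k$ and no word of $F$ is longer than $A_j(k+1)$, then $\Sigma^+\setminus F\in\mathcal L_n$ by Theorem 8. This language is consistent with every sample $(T,F)$. $\square$

**Corollary 10.** *For $n\ge1$, the least number of facts in an $n$-refutation is $n+2$. For large $n$, the least length of an $n$-refutation with $n+2$ facts lies between $A_{n-O(\log^*n)}(2)$ and $A_{n+O(1)}(2)$.*

**Proof.** The class $\mathcal L_n$ contains $\Sigma^+$ and all sets of at most $n$ words. So a refutation needs at least one negative fact and at least $n+1$ positive facts. Apply Theorems 3 and 9(b) with $k=1$. $\square$

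**Corollary 11.** *Let $k(n)$ be any function with positive integer values. Then $\lambda(n,k(n))$ is bounded by a primitive recursive function of $n$ if and only if $k(n)=\Omega(n)$.*

**Proof.** If $k(n)\ge\varepsilon n$, apply Theorem 9(a) with $k=\min(k(n),n)$. This gives the bound $A_{\lceil1/\varepsilon\rceil+c}(n+1)$.

Conversely, suppose that $n/k(n)$ is unbounded. Put $k=k(n)$ and $j=\lfloor n/(2k)\rfloor$. Whenever $n/k$ is sufficiently large, Theorem 9(b) applies to $j$, and
$$n<2k(j+1)\le2^{j-1}(k+1)\le A_{j-1}(k+1).$$
Thus $\lambda(n,k)>A_j(k+1)\ge A_{j-1}(n)$. Since $j$ is unbounded, no fixed $A_i$ bounds $\lambda(n,k(n))$. $\square$

Let $\alpha(k,l)$ be the least $j\ge1$ with $A_j(k+1)\ge l$.

**Corollary 12.** *The least $n$ such that $\Sigma^+\setminus F\in\mathcal L_n$ for every set $F$ of at most $k$ words of length at most $l$ is*
$$k\,\alpha(k,l)+O\bigl(k+\log^*\alpha(k,l)\bigr),$$
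*uniformly in $k,l\ge1$.*

**Proof.** The upper bound is Theorem 8. For the lower bound, let $c$ be the constant of Theorem 3 and put $\alpha=\alpha(k,l)$. We may assume that $\alpha\ge c+2$. For $n=k(\alpha-1-c)$, Theorem 3 gives an $n$-refutation $(T,F)$ with $\#F=k$ and length at most $A_{\alpha-1}(k+1)<l$. Hence $\Sigma^+\setminus F\notin\mathcal L_n$. $\square$

By contrast, slightly more than linearly many negative facts permit very short refutations.

**Proposition 13.** *If $\#\Sigma\ge2$, there are $n$-refutations of length $O(\log n)$ with $O(n\log n)$ negative facts.*

**Proof.** Let $n$ be large and put $l=\lceil3\log n\rceil$. By Lemma 1, there are $2^{O(n\log^2n)}$ sets $L\cap\Sigma^l$ with $L\in\mathcal L_n$. For $k\le n^2$, the set $\Sigma^l$ has at least $(n^3/k)^k\ge n^k$ subsets of size $k$. So for some $k=O(n\log n)$ and some such subset $F$, the sample $(\Sigma^l\setminus F,F)$ is an $n$-refutation. $\square$

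## 6. A single negative fact

Corollary 10 locates the shortest word that can be the only negative fact of a refutation. We now locate the longest word that cannot. For $n\ge1$, a word $w$ cannot play this role if and only if $\Sigma^+\setminus\{w\}\in\mathcal L_n$. This is because every language outside $\mathcal L_n$ is consistent with some $n$-refutation [15, Proposition 5 and Corollary 28].

Let $S(x)$ be Radó's busy beaver function [16], the greatest running time of a halting $x$-state two-symbol Turing machine started on a blank tape. That grammars of small total size can have very long exceptions goes back to Meyer and Fischer [14]. When only the number of axioms is bounded, the effect is repeated once per axiom.

**Theorem 14.** *There is a constant $c$ such that:*

(a) *every member of $\mathcal L_n$ other than $\Sigma^+$ omits a word of length at most $S^{\,n+c}(2)$;*

(b) *for $n>c$, there is a word $w$ with $|w|\ge S^{\,n-c}(2)$ and $\Sigma^+\setminus\{w\}\in\mathcal L_n$.*

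**Proof.** (a) Let $\#\Gamma\le n$ and $L(\Gamma)\ne\Sigma^+$. Order the axioms by the lengths of their heads, and let $\Gamma_i$ consist of the first $i$. Let $g$ and $g_i$ be the least lengths of words outside $L(\Gamma)$ and $L(\Gamma_i)$, respectively. Take a sufficiently large constant $s_0$, and put $s_{i+1}=s_i+g_{i+1}$. Then $s_i\ge\max(g_i,i+1)$.

Suppose that $g_i<g$. Some word of length $g_i$ lies in $L(\Gamma)\setminus L(\Gamma_i)$. By Lemma 1, the head of the next axiom has length at most $g_i$. Thus $\Gamma_{i+1}$ has at most $s_i$ axioms, with heads of length at most $s_i$, and it can be written with $O(s_i^2\log s_i)$ bits.

Membership is uniformly decidable for length-bounded EFSs. So a machine with $s_i^3$ states can write down $\Gamma_{i+1}$ and $s_i$, compute $s_{i+1}$, run for at least $s_{i+1}^3$ further steps, and halt. Hence $s_{i+1}^3\le S(s_i^3)$. At the first $i$ with $g_i=g$, we obtain $g\le s_i\le S^{\,n}(s_0^3)\le S^{\,n+c}(2)$.

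(b) Number the Turing machines by binary encodings of their tables. For some $\sigma_0\ge2$, every machine with $\sigma\ge\sigma_0$ states has a number below $2^{2^\sigma}$. Let $\rho(v,N)$ say that $N\ge2$ and machine $v$ runs for more than $\log\log N$ steps. For $N>v$, this is decidable in space $O(\log N)$.

Put $\sigma_{i+1}=S(\sigma_i)$, and let $v_i$ be the number of a $\sigma_i$-state machine with running time $\sigma_{i+1}$. Lemma 4, applied to $\{v_0,\dots,v_{t-1}\}$ with $t\ge1$, gives the words whose lengths $N$ satisfy
$$v_i<N<2^{2^{\sigma_{i+1}}}\quad\text{for some }i<t.$$
Put $l=2^{2^{\sigma_t}}$. Since $v_{i+1}<2^{2^{\sigma_{i+1}}}$, these lengths include all of $(v_0,l-1]$ and are all less than $l$.

List the words of length at most $v_0$, apply Lemma 7 to $\{a^l\}$, and add $p(x_1\cdots x_{l+1})\leftarrow$. This defines $\Sigma^+\setminus\{a^l\}$ with $t+O(1)$ axioms, and $l\ge S^{\,t}(2)$. $\square$

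It follows that the term $c\log^*n$ in Theorem 9(b) cannot be replaced by a constant.

**Corollary 15.** *For every $d\ge0$, we have $\lambda(n,1)\le A_{n-d}(2)$ for all sufficiently large $n$.*

**Proof.** Put $d'=d+b+2$ and $j=n-d'$, and take the $j$-chain with start $n$ given by Lemma 2. Let $T$ consist of all words of length at most $n$ and the words $a^{m_1},\dots,a^{m_j}$. Let $F=\{a^{m_{j+1}}\}$.

Suppose that $L(\Gamma)$ is consistent with $(T,F)$ and $\#\Gamma\le n$. As in the proof of Theorem 3, each of the $j$ intervals $(m_{i-1},m_i]$ contains the length of a head. Hence $\Gamma|n$ has at most $d'$ axioms. Yet $L(\Gamma|n)$ contains all words of length at most $n$ and differs from $\Sigma^+$. For large $n$, this contradicts Theorem 14(a).

For large $n$ we also have $n\le 2^{j+1}$. The estimate in the proof of Theorem 3 then bounds the length of the sample by $A_{b+j+2}(2)=A_{n-d}(2)$. $\square$

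## 7. Context-sensitive grammars

By a context-sensitive grammar we mean a noncontracting one: no production has a right side shorter than its left side.

**Theorem 16.** *Theorems 3, 8 and 9 and Corollaries 11 and 12 remain true when EFSs and their axioms are replaced by context-sensitive grammars and their productions.*

**Proof.** Lemma 1 holds with the length of the right side in place of the length of the head. Section 3 uses no other property of EFSs.

For Theorem 8, we use Kuroda's simulation of linear bounded automata by grammars [11]. Let $\theta(z,w)$ be a relation between nonempty words $z$ over a fixed alphabet and words $w\in\Sigma^+$ with $|w|\ge|z|$, decidable in space $O(|w|)$. Let $\hat z$ be a copy of $z$ in nonterminals, with the endmarkers and the initial state absorbed into its end symbols.

A fixed set of noncontracting productions can pad $\hat z$ to any length $N\ge|z|$, guess $w\in\Sigma^N$ on a second track, run a linear bounded automaton for $\theta$, and on acceptance rewrite the tape into $w$. If $Z$ is a new start symbol, each further production $Z\to\hat z$ therefore contributes exactly $\{w\mid\theta(z,w)\}$. We use this three times.

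(I) For Lemma 4, let $z$ have length $\max v+1$ and record the $v_i$ on separate tracks. Let $\theta(z,w)$ be $\rho(v,|w|)$.

(II) For Lemma 7, let $z$ carry two words of length $l$ on two tracks. Let $\theta(z,w)$ say that $w$ lies in the closed lexicographic interval of $\Sigma^l$ between them. The set $\Sigma^l\setminus F$ is a union of at most $\#(F\cap\Sigma^l)+1$ such intervals.

(III) For the words longer than $l$, take $|z|=l+1$ and let $\theta$ always hold.

The proof of Theorem 8 now applies unchanged. The remaining statements were deduced from Theorems 3 and 8 alone. $\square$

## 8. Concluding remarks

The spaces of Mukouchi and Arikawa can be refuted by as few facts as one could hope for: one more positive fact than there are axioms, and a single negative fact. But each negative fact disposes of only about $\alpha(k,l)$ axioms, so a refutation with $o(n)$ negative facts cannot have primitive recursive length.

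Three questions remain. For $k=1$, the number of levels lost in Theorem 9(b) tends to infinity and is $O(\log^*n)$, but we have not determined its order. We do not know how $\lambda(n,k)$ falls between $k=\Theta(n)$ and $k=\Theta(n\log n)$. Finally, Theorem 3 applies to every subclass of $\mathcal L_n$, in particular to unions of at most $n$ pattern languages, whereas Theorem 8 relies on auxiliary predicates of several arguments. It would be interesting to know which restrictions on these predicates make short refutations possible.

## References

[1] A.E. Caicedo, Regressive functions on pairs, *European J. Combin.* 31 (2010) 803–812.

[2] P. Erdős and R. Rado, Combinatorial theorems on classifications of subsets of a given set, *Proc. London Math. Soc.* (3) 2 (1952) 417–439.

[3] J. Hartmanis, On non-determinancy in simple computing devices, *Acta Inform.* 1 (1972) 336–344.

[4] S. Hetzl and S. Wolfsteiner, On the cover complexity of finite languages, *Theoret. Comput. Sci.* 798 (2019) 109–125.

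[5] S. Jain, Learning with refutation, *J. Comput. System Sci.* 57 (1998) 356–365.

[6] S. Jain, E. Kinber, R. Wiehagen and T. Zeugmann, On learning of functions refutably, *Theoret. Comput. Sci.* 298 (2003) 111–143.

[7] S. Jain and A. Sharma, Elementary formal systems, intrinsic complexity, and procrastination, *Inform. and Comput.* 132 (1997) 65–84.

[8] A. Kanamori and K. McAloon, On Gödel incompleteness and finite combinatorics, *Ann. Pure Appl. Logic* 33 (1987) 23–41.

[9] J. Ketonen and R. Solovay, Rapidly growing Ramsey functions, *Ann. of Math.* 113 (1981) 267–314.

[10] M. Kojman and S. Shelah, Regressive Ramsey numbers are Ackermannian, *J. Combin. Theory Ser. A* 86 (1999) 177–181.

[11] S.-Y. Kuroda, Classes of languages and linear-bounded automata, *Inform. and Control* 7 (1964) 207–223.

[12] S. Lange and P. Watson, Machine discovery in the presence of incomplete or ambiguous data, in: *Algorithmic Learning Theory*, Lecture Notes in Artificial Intelligence 872 (Springer, 1994) 438–452.

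[13] W. Merkle and F. Stephan, Refuting learning revisited, *Theoret. Comput. Sci.* 298 (2003) 145–177.

[14] A.R. Meyer and M.J. Fischer, Economy of description by automata, grammars, and formal systems, in: *Proc. 12th Symp. on Switching and Automata Theory* (1971) 188–191.

[15] Y. Mukouchi and S. Arikawa, Towards a mathematical theory of machine discovery from facts, *Theoret. Comput. Sci.* 137 (1995) 53–84.

[16] T. Radó, On non-computable functions, *Bell System Tech. J.* 41 (1962) 877–884.

[17] T. Shinohara, Rich classes inferable from positive data: length-bounded elementary formal systems, *Inform. and Comput.* 108 (1994) 175–186.
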